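\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,bm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bPhi}{{\bm\Phi}}
\newcommand{\bPi}{{\bm\Pi}}
\newcommand{\bOm}{{\bm\Omega}}
\newcommand{\bphi}{{\bm\phi}}
\newcommand{\bpsi}{{\bm\psi}}

\begin{document}
\title{The Minimax Gradient Reconstruction Error of Federated Learning over MIMO Multiple Access Channels}
\author{Claude}
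\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
In federated learning over a multiple-input multiple-output (MIMO) multiple access channel (MAC), each device can send $M$ linear projections of an $S$-sparse gradient of dimension $N$. The reconstruction error bound of Jeon, Amiri, and Lee for this architecture stays above a fraction $1-M/N$ of the gradient energy at every signal-to-noise ratio (SNR). We determine the smallest worst-case error that any linear compression and any receiver can achieve, for every channel matrix, in the limit $N/S\to\infty$. For $K$ equally weighted devices with uncorrelated gradients, $U$ antennas, and a generic channel, the normalized error is
\[
\Big[1-\frac{M}{S}\min\Big\{1,\frac UK\Big\}\Big(1-{\sf SNR}^{-1/(2\log(N/S))}\Big)\Big]_+ +o(1).
\]
The optimum is attained in polynomial time by Gaussian projections with randomly scaled columns and an iterative receiver. The guarantee holds at finite length and needs no statistical model of the gradients. Already for one device, unscaled Gaussian projections need a strictly larger SNR exponent for vanishing error, whatever the receiver.
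\end{abstract}

\begin{IEEEkeywords}
Federated learning, gradient compression, gradient reconstruction, compressed sensing, minimax error.
\end{IEEEkeywords}

\section{Introduction}
Federated learning trains a model at a parameter server (PS) from gradients that wireless devices compute on their own data \cite{McMahan}. The gradients are long, so the uplink limits the speed of training. One remedy is analog compression, in which each device keeps only its largest gradient entries and transmits a random projection of the result \cite{Amiri}.

Jeon, Amiri, and Lee \cite{JAL} combined analog compression with simultaneous transmission over a multiple-input multiple-output (MIMO) multiple access channel (MAC). They proposed a turbo receiver and bounded the mean-square error (MSE) of the reconstructed global gradient. Their Theorem~1 is asymptotic and assumes independent and identically distributed (IID) gradient entries of known law. The bound does not depend on the sparsity, and it does not vanish with the noise. A later design with transmit precoding was analyzed through the state evolution of a particular receiver \cite{Zhong}. These works leave open how small the error of analog compression can be.

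The compressed sensing (CS) literature answers parts of this question. For IID Gaussian projections of an $S$-sparse vector in $\R^N$, stable recovery is possible with slightly more than $S$ measurements \cite{WuVerdu,ReevesDonoho}. The Bayesian limits of these projections are also known for signals with several columns \cite{Aubin}. Spatial coupling reaches the threshold $M\approx S$ in polynomial time when the law of the entries is known \cite{Krzakala,DJM}. Less is known when the projection itself is optimized. Capacity arguments give lower bounds of order $S\log(N/S)/\log{\sf SNR}$, where ${\sf SNR}$ is the signal-to-noise ratio \cite{ReevesGastpar,PW}. For the related $\ell_2/\ell_2$ guarantee, Price and Woodruff \cite{PW} matched this order up to a factor $O(\log^* S)$. To our knowledge, the exact trade-off between measurements, SNR, and error over all projections has not been determined, even for one transmitter and one antenna.

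This paper determines that trade-off for an arbitrary MIMO MAC as $N/S\to\infty$. The contributions are as follows.
\begin{itemize}
\item We give a linear compression rule and a polynomial-time receiver with a finite-length MSE bound for arbitrary sparse gradients (Theorem~\ref{Thm1}). Apart from a term $O(e^{-\sqrt S})$, the bound is proportional to the noise variance whenever $M/S$ exceeds the largest ratio of a number of devices to the rank of their channel. There may be fewer antennas than devices.
\item We prove a matching converse for all linear compression rules and all receivers, including rules that depend on the channel (Theorem~\ref{Thm2}). The upper bound of \cite[Theorem~1]{JAL} is thus replaced by the exact limit of the minimax error. The converse rests on a differential inequality for the information about the support.
\item We deduce a convergence guarantee for federated learning that remains valid when the normalized reconstruction error is close to one (Theorem~\ref{Thm3}).
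\end{itemize}

Several ingredients come from earlier work. Unequal powers are used for successive decoding in sparse superposition codes \cite{Barron,Rush} and for support detection in \cite{Fletcher}. Least squares alternated with thresholding appears in \cite{Foucart}, and with decreasing thresholds in \cite{Jiao}. Our weighting of the residual is a matrix form of the correction term in approximate message passing \cite{DMM}. The spatial filter is a regularized version of the transform of Barthe and Forster \cite{Barthe,Forster}. The new elements are the scaling law, which works for all gradients at once, the sharp analysis of the receiver, and the converse.

\subsubsection*{Notation}
Logarithms are natural and $[a]_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ the semidefinite order, $\otimes$ the Kronecker product, and ${\bf D}^+$ the pseudo-inverse. A set used as a subscript selects entries of a vector or columns of a matrix.

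\section{System Model}\label{Sec:System}
This section recalls the uplink of \cite{JAL} and defines the class of schemes over which the error is minimized.

\subsection{Federated Learning Framework}
A PS with $U$ antennas and $K$ single-antenna devices minimize a loss $F({\bf w})$. In each round, every device splits its gradient into blocks of length $N$ and keeps $S$ entries per block. Blocks use separate resources, so we consider one block and omit the round index until Sec.~\ref{Sec:Conv}.

Let ${\bf g}_k\in\R^N$ be the sparsified gradient of device $k$. We call it \emph{admissible} if it has at most $S$ nonzero entries and $\|{\bf g}_k\|\le r_k$. The numbers $r_k>0$ are known at the PS. The energy $r_k^2$ corresponds to $N\zeta_k$ in \cite{JAL}, where the entry variance $\zeta_k$ is assumed known. The PS seeks the global gradient
\[
{\bf g}_{\rm avg}=\sum_{k=1}^K\rho_k{\bf g}_k,\qquad \rho_k>0 .
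\]
The gradients may be deterministic or random. We call them \emph{uncorrelated} if $\E[{\bf g}_k^\T{\bf g}_j]=0$ for $k\ne j$, as holds for independent zero-mean gradients.

\subsection{Uplink Transmission and Reception}
In a \emph{linear scheme}, device $k$ sends ${\bf L}_k{\bf g}_k$, where ${\bf L}_k\in\R^{M\times N}$. The matrices may be random. They are known at the PS and independent of the gradients and the noise. Unit average power per resource means that $\E\|{\bf L}_k{\bf g}\|^2\le M$ for every fixed admissible ${\bf g}$. The PS observes
\begin{align}\label{eq:Y}
{\bf Y}=\sum_{k=1}^K{\bf h}_k({\bf L}_k{\bf g}_k)^\T+{\bf Z}\in\R^{U\times M}.
\end{align}
The channel ${\bf H}=[{\bf h}_1,\ldots,{\bf h}_K]$ has no zero column and is known at the PS. The entries of ${\bf Z}$ are IID $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

\section{Communication-Efficient Federated Learning over MIMO MAC}
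We now specify the compression rule and state the reconstruction problem.

\subsection{Gradient Compression at Wireless Devices}
The rule has parameters $\ell\ge1$, $\alpha\in(0,1)$, and $u_1,\ldots,u_K\in(0,1]$. It consists of two steps.

{\bf Random Scaling:} Let $\omega_1,\ldots,\omega_N$ be IID uniform on $[0,1]$ and common to all devices. Device $k$ multiplies its gradient by the diagonal matrix ${\bf D}_k$ with entries
\begin{align}\label{eq:D}
({\bf D}_k)_{nn}=\begin{cases}(1-\alpha\omega_n/u_k)^{\ell},&\omega_n\le u_k,\\0,&\omega_n>u_k.\end{cases}
\end{align}
Each coordinate is therefore retained with probability $u_k$. We write $\bar{\bf g}_k={\bf D}_k^+{\bf D}_k{\bf g}_k$ for the retained part.

{\bf Dimensionality Reduction:} Let ${\bf A}_1,\ldots,{\bf A}_K\in\R^{M\times N}$ have IID $\mathcal N(0,1/M)$ entries, independently of each other and of the $\omega_n$. We set
\begin{align}\label{eq:L}
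{\bf L}_k=\frac{\sqrt M}{r_k}{\bf A}_k{\bf D}_k .
\end{align}
The power constraint holds because $\|{\bf D}_k\|\le1$.

\subsection{Gradient Reconstruction at Parameter Server}
The minimax reconstruction error is
\[
{\sf MSE}^\star=\inf\,\sup\,\E\|{\bf g}_{\rm avg}-\hat{\bf g}_{\rm avg}\|^2 .
\]
The supremum is over uncorrelated admissible gradients. The infimum is over all linear schemes and all estimators. Both may depend on ${\bf H}$ and $\sigma$, so channel inversion and device scheduling are included.

\subsection{Limitations of Conventional Approaches}
In \cite{JAL}, all devices use one unscaled Gaussian matrix. For one block, the bound in \cite[Theorem~1]{JAL} reads
\begin{align}\label{eq:JAL}
\sum_{k=1}^K\rho_k^2N\zeta_k\Big(1-\frac{\zeta_k}{R\zeta_k+\bar\nu_k}\Big),\qquad R=\frac NM,
\end{align}
where $\bar\nu_k>0$ is the noise variance after MIMO detection. This is at least $(1-M/N)\sum_k\rho_k^2r_k^2$. When $M$ is proportional to $S$ and $N/S\to\infty$, it approaches the error of the zero estimate. Remark~2 below shows that a better receiver alone does not give the optimal trade-off.

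\section{Proposed Gradient Reconstruction Algorithm}
This section presents the receiver. It applies a spatial filter once and then alternates between two modules.

\subsection{Basic Principle: Successive Detection}
The receiver detects entries in decreasing order of magnitude. The following informal count for one device explains \eqref{eq:D}. After $j$ entries have been detected, cancelling their unknown amplitudes leaves $M-j$ dimensions. If the undetected entries have energy $e$, the remaining estimates have noise variance about $e/(M-j)$. A threshold $\theta$ gives few false alarms when $\theta^2$ exceeds $2\ell$ times this variance, with $\ell=\log(N/S)$. Detection can thus continue while
\[
j+2\ell e/\theta^2<M .
\]
The left side is a sum over entries. Under \eqref{eq:D}, each nonzero entry contributes at most $u_k/\alpha$ on average, whatever its value and whatever $\theta$.

\subsection{Module A: MIMO Detection}
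Let $p_1,\ldots,p_K>0$ satisfy
\begin{align}\label{eq:rank}
\sum_{k\in\cA}p_k<\rank({\bf H}_\cA)\quad\text{for all nonempty }\cA\subset\{1,\ldots,K\}.
\end{align}
The PS finds $\nu_1,\ldots,\nu_K>0$ such that
\begin{align}\label{eq:nu}
{\bf W}=\Big({\bf I}_U+\sum_jp_j\nu_j{\bf h}_j{\bf h}_j^\T\Big)^{-1/2},\qquad \|{\bf W}{\bf h}_k\|^2=\frac1{\nu_k}.
\end{align}
Lemma~\ref{Lem1} below shows that this is possible. Define
\[
{\bf v}_k=\sqrt{\nu_k}\,{\bf W}{\bf h}_k,\qquad {\bf x}_k=\frac1{r_k}\sqrt{\frac M{\nu_k}}\,{\bf D}_k{\bf g}_k .
\]
The ${\bf v}_k$ are unit vectors. Stacking the rows of ${\bf WY}$ gives
\begin{align}\label{eq:y}
{\bf y}=\bPhi{\bf x}+{\bf z},\qquad \bPhi=[{\bf v}_1\otimes{\bf A}_1,\ldots,{\bf v}_K\otimes{\bf A}_K],
\end{align}
where ${\bf x}$ stacks the ${\bf x}_k$ and ${\bf z}$ stacks the rows of ${\bf WZ}$. Column $i$ of $\bPhi$ has the form $\bphi_i={\bf v}_{k(i)}\otimes{\bf a}_i$, where $k(i)$ is its device.

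Given the set $\cJ$ of detected indices, let
\[
{\bf C}(\cJ)=\frac1M\sum_{i\in\cJ}{\bf v}_{k(i)}{\bf v}_{k(i)}^\T,\qquad \bOm=({\bf I}_U-{\bf C}(\cJ))^{-1}\otimes{\bf I}_M .
\]
Module~A computes
\begin{align}\label{eq:A}
\hat{\bf x}=\mathop{\rm argmin}_{{\rm supp}({\bf b})\subset\cJ}\|\bOm^{1/2}({\bf y}-\bPhi{\bf b})\|,\qquad
\tilde{\bf x}=\hat{\bf x}+\bPhi^\T\bOm({\bf y}-\bPhi\hat{\bf x}).
\end{align}

\subsection{Module B: CS Recovery}
Module~B divides the threshold by $\varsigma=(1-\kappa)^{-1/6}$, where $\kappa\in(0,1)$ is a slack parameter. It then replaces $\cJ$ by the set of entries of $\tilde{\bf x}$ whose magnitudes exceed the new threshold. Earlier false alarms can thereby be removed.

\subsection{Summary}
Algorithm~\ref{alg} lists the steps. Since $\|{\bf C}(\cJ)\|<1$ implies $|\cJ|<UM$, an iteration costs $O(U^3M^3+KM(N+U))$ operations. The number of iterations is logarithmic in $M/(\sigma^2\min_k\nu_k)$.

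\begin{algorithm}[ht]
\caption{Proposed Gradient Reconstruction Algorithm}\label{alg}
{\small\begin{algorithmic}[1]
\STATE Solve \eqref{eq:nu} and form \eqref{eq:y}.
\STATE Let $I$ be the least positive integer with $\ell\sigma\varsigma^{I-1}\ge\max_k\sqrt{M/\nu_k}$. Set $\theta=\ell\sigma\varsigma^{I-1}$ and $\cJ=\emptyset$.
\FOR{$I$ iterations}
\STATE If $\|{\bf C}(\cJ)\|\ge1$ or $\bPhi_\cJ$ has dependent columns, return zero estimates.
\STATE Compute $\tilde{\bf x}$ from \eqref{eq:A}.
\STATE Set $\theta\leftarrow\theta/\varsigma$ and $\cJ\leftarrow\{i:|\tilde x_i|>\theta\}$.
\ENDFOR
\STATE Let ${\bf x}^{\rm out}$ equal $\tilde{\bf x}$ on $\cJ$ and zero elsewhere.
\STATE Let $\hat{\bf g}_k$ be the projection of $r_k\sqrt{\nu_k/M}\,{\bf D}_k^+{\bf x}_k^{\rm out}$ onto the ball of radius $r_k$.
\STATE Return $\hat{\bf g}_{\rm avg}=\sum_k\rho_k\hat{\bf g}_k$.
\end{algorithmic}}
\end{algorithm}

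\section{Performance Analysis}
We first bound the reconstruction error and show that the bound is optimal. We then turn to the convergence of learning.

\subsection{Reconstruction Error Analysis}
The first lemma shows that the spatial filter exists and balances the devices over the antennas.

\begin{lem}\label{Lem1}
Under \eqref{eq:rank}, the system \eqref{eq:nu} has a positive solution, obtained by minimizing a convex function of $K$ variables. Every positive solution satisfies $\|{\bf W}\|\le1$ and $\sum_kp_k{\bf v}_k{\bf v}_k^\T\preceq{\bf I}_U$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{Apdx:Lem1}.\end{IEEEproof}

This leads to the following finite-length bound.

\begin{thm}\label{Thm1}
There are constants $\ell_0$ and $c$, depending only on $K$, $U$, and $\kappa$, with the following property. Suppose that \eqref{eq:rank} holds,
\[
\ell\ge\max\{\ell_0,\log(N/S)\},\qquad S\ge\ell^6,\qquad \kappa\le M/S\le1/\kappa,
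\]
and
\begin{align}\label{eq:budget}
Su_k\le(1-\kappa)\alpha Mp_k\quad\text{for all }k.
\end{align}
Put
\begin{align}\label{eq:eps}
\epsilon=\frac{c\,\ell^2\sigma^2\max_k\nu_k}{(1-\alpha)^{2\ell}}+4e^{-\sqrt S}.
\end{align}
Then, for all admissible gradients, the rule \eqref{eq:L} and Algorithm~\ref{alg} satisfy $\E\|\hat{\bf g}_k-\bar{\bf g}_k\|^2\le\epsilon r_k^2$ for every $k$. If all $u_k=1$, it follows that
\begin{align}\label{eq:full}
\E\|{\bf g}_{\rm avg}-\hat{\bf g}_{\rm avg}\|^2\le K\epsilon\sum_k\rho_k^2r_k^2 .
\end{align}
For general $u_k$ and uncorrelated gradients,
\begin{align}\label{eq:partial}
\E\|{\bf g}_{\rm avg}-\hat{\bf g}_{\rm avg}\|^2\le\sum_k\rho_k^2r_k^2\big(1-u_k+2\sqrt{K\epsilon}+K\epsilon\big).
\end{align}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{Apdx:Thm1}.\end{IEEEproof}

{\bf Remark 1 (Comparison at Fixed Ratios):} Consider the regime of \cite{JAL}, in which $N\to\infty$ with $S/N$ and $M/N$ fixed, and define
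\[
a({\bf H})=\max_{\cA\ne\emptyset}\frac{|\cA|}{\rank({\bf H}_\cA)} .
\]
If $M/S>a({\bf H})$, the hypotheses can be met with all $u_k=1$ and fixed $\ell,\alpha,\kappa,p_k$. The limiting normalized error is then $O(\sigma^2)$. For a channel of full column rank and $S/N=4\%$, as in the simulations of \cite{JAL}, this covers every compression ratio $R<25$. The normalized bound \eqref{eq:JAL} is at least $0.8$ already at $R=5$. The constants in Theorem~\ref{Thm1} are not optimized, and we claim no gain at low SNR.

The next theorem is our main result. It shows that both the rank condition and the exponent in \eqref{eq:eps} are optimal.

\begin{thm}\label{Thm2}
Fix $K$, $U$, ${\bf H}$, $\rho_k$, and $r_k$. Let $N/S\to\infty$ with $S\ge\log^6(N/S)$ and
\[
\frac MS\to\mu\in(0,\infty),\qquad \frac{\log(1/\sigma)}{\log(N/S)}\to\gamma\in[0,\infty].
\]
Then
\begin{align}\label{eq:main}
{\sf MSE}^\star\to\min_{{\bf u}\in\mathcal P}\sum_{k=1}^K\rho_k^2r_k^2(1-u_k),
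\end{align}
where
\[
\mathcal P=\Big\{{\bf u}\in[0,1]^K:\ \sum_{k\in\cA}u_k\le\mu(1-e^{-\gamma})\rank({\bf H}_\cA)\ \text{ for all }\cA\Big\}.
\]
For $\gamma>0$, the rule \eqref{eq:L} with Algorithm~\ref{alg} comes arbitrarily close to this limit. If arbitrary correlation between the gradients is allowed, the minimax error tends to zero if and only if $\mu(1-e^{-\gamma})\ge a({\bf H})$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{Apdx:Thm2}.\end{IEEEproof}

The devices need to know ${\bf H}$ only through the ranks in $\mathcal P$. If ${\bf H}$ is drawn from a density, then $\rank({\bf H}_\cA)=\min\{|\cA|,U\}$ almost surely. In that case channel knowledge at the devices does not lower the limit. For equal values of $\rho_kr_k$, the constant vector with entries $\min\{1,\mu(1-e^{-\gamma})\min\{1,U/K\}\}$ is optimal. This gives the formula in the abstract, with ${\sf SNR}=1/\sigma^2$.

{\bf Remark 2 (Unscaled Gaussian Projections):} Let $K=U=1$ and $\mu>1$. By Theorem~\ref{Thm2}, the error can vanish exactly when $\gamma\ge\log\frac{\mu}{\mu-1}$. The capacity bound $\frac M2\log{\sf SNR}\gtrsim S\log(N/S)$ only requires $\gamma\ge1/\mu$. With the IID Gaussian projection of \cite{JAL}, every receiver requires $\gamma\ge1/(\mu-1)$, as shown at the end of Appendix~\ref{Apdx:Thm2}. The three values are strictly ordered:
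\[
\frac1\mu<\log\frac\mu{\mu-1}<\frac1{\mu-1}.
\]
For $\mu=1.1$ they are about $0.91$, $2.40$, and $10$.

\subsection{Convergence Rate Analysis}\label{Sec:Conv}
Let the PS update ${\bf w}_{t+1}={\bf w}_t-\eta\hat{\bf g}_{\rm avg}^{(t)}$. Each round uses fresh randomness, a common value $u_k=u$, and the reported norms $r_k=\|{\bf g}_k^{(t)}\|$. A device with zero gradient stays silent and its estimate is zero.

{\bf Assumption 1:} $F$ is $\beta$-smooth and $F\ge F^\star$.

{\bf Assumption 2:} Given the past, ${\bf g}_{\rm avg}^{(t)}$ has mean $\nabla F({\bf w}_t)$ and variance at most $\psi\|\nabla F({\bf w}_t)\|^2$.

{\bf Assumption 3:} Given the past, $\sum_k\rho_k^2\|{\bf g}_k^{(t)}\|^2$ has mean at most $\chi\|\nabla F({\bf w}_t)\|^2$.

The first two assumptions are those of \cite{JAL}. The third is additional. It converts errors relative to the local gradients into errors relative to the global gradient.

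\begin{thm}\label{Thm3}
Suppose that Assumptions 1--3 hold and that Theorem~\ref{Thm1} applies in every round with $K\chi\epsilon\le u^2/4$. For $\eta=1/(5\beta(1+\psi))$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla F({\bf w}_t)\|^2\le\frac{20\beta(1+\psi)(F({\bf w}_1)-F^\star)}{uT}.
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{Apdx:Thm3}.\end{IEEEproof}

Theorem~2 of \cite{JAL} gives the rate $O(1/\sqrt T)$ when the normalized reconstruction error is below $1/(1+\psi)$. Here that error is about $1-u$ and may be close to one. The descent argument is standard \cite{Stich}. It applies because, by Theorem~\ref{Thm1}, almost all of the error comes from erasing coordinates at random.

\section{Conclusion}
We have determined the minimax gradient reconstruction error of linear compression over a MIMO MAC as $N/S\to\infty$. Each spatial dimension carries $M(1-e^{-\gamma})$ gradient entries, and a polynomial-time receiver recovers that many without a model of the gradients. The results concern the projection \eqref{eq:L} and Algorithm~\ref{alg}, not the turbo receiver of \cite{JAL}. The exact error at fixed $N/S$ and moderate SNR remains open, as does the optimum over nonlinear compression rules.

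\appendices
\section{Proof of Lemma~\ref{Lem1}}\label{Apdx:Lem1}
For ${\bf b}\in\R^K$, expansion in principal minors gives
\[
\Delta({\bf b}):=\det\Big({\bf I}+\sum_je^{b_j}{\bf h}_j{\bf h}_j^\T\Big)=\sum_\cA\det({\bf H}_\cA^\T{\bf H}_\cA)\,e^{\sum_{j\in\cA}b_j}.
\]
Hence $\log\Delta({\bf b})-\sum_jp_jb_j$ is convex. Scan the indices with $b_j>0$ in decreasing order of $b_j$, and keep each index whose column is independent of those already kept. By \eqref{eq:rank}, there is $a>0$, independent of ${\bf b}$, such that the resulting set $\cA$ satisfies
\[
\sum_{j\in\cA}b_j=\int_0^\infty\rank({\bf H}_{\{j:b_j>y\}})\,dy\ge(1+a)\sum_jp_j[b_j]_+ .
\]
The convex function is therefore at least $\sum_jp_j(a[b_j]_++[-b_j]_+)$ minus a constant, so it has a minimizer. The stationarity equations are \eqref{eq:nu} with $\nu_k=e^{b_k}/p_k$. Finally, \eqref{eq:nu} gives $\|{\bf W}\|\le1$ and $\sum_kp_k{\bf v}_k{\bf v}_k^\T={\bf I}-{\bf W}^2$.

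\section{Proof of Theorem~\ref{Thm1}}\label{Apdx:Thm1}
By conditioning, we may take the gradients to be deterministic until the last step. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ and are uniform in everything except $K$, $U$, and $\kappa$. We choose $\ell_0$ large enough for the estimates below. Set
\[
f=\lfloor M\ell^{-3/2}\rfloor,\qquad \delta=\ell^{-1/3},\qquad m_k=Su_k/\alpha .
\]
Lemma~\ref{Lem1} and \eqref{eq:budget} give
\begin{align}\label{eq:frame}
\sum_km_k{\bf v}_k{\bf v}_k^\T\preceq(1-\kappa)M\,{\bf I},
\end{align}
and in particular $m_k\le M$. We use the following consequence of \cite[Lemma~1]{LM}. If ${\bf n}\sim\mathcal N({\bf 0},{\bm\Sigma})$ and $s>0$, then with probability at least $1-2e^{-s}$,
\begin{align}\label{eq:LM}
\big|\|{\bf n}\|^2-\tr{\bm\Sigma}\big|\le2\sqrt{s\|{\bm\Sigma}\|\tr{\bm\Sigma}}+2s\|{\bm\Sigma}\| .
\end{align}

\subsection{Magnitudes After Scaling}
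For $\theta>0$, let $n_k(\theta)$ count the entries of ${\bf x}_k$ of magnitude greater than $\theta$. Let $e_k(\theta)$ be the sum of squares of the other entries.

A nonzero entry of ${\bf g}_k$ is either erased or mapped to magnitude $az^\ell$, where $a>0$ is fixed and $z$ has density $u_k/\alpha$ on $[1-\alpha,1]$. Put $z_0=(\theta/a)^{1/\ell}$. The expected contribution of this entry to $n_k(\theta)+2\ell e_k(\theta)/\theta^2$ is at most
\[
\frac{u_k}\alpha\Big([1-z_0]_++2\ell\int_0^{\min\{z_0,1\}}(z/z_0)^{2\ell}dz\Big)\le\frac{u_k}\alpha .
\]
Its magnitude lies in $(\theta/\ell,\varsigma\theta]$ only if $z$ lies in a subinterval of $[0,1]$ whose endpoints have ratio at most $(\varsigma\ell)^{1/\ell}$. This has probability at most $(u_k/\alpha)\log(\varsigma\ell)/\ell$.

The count $n_k(\theta)$ is a sum of at most $S$ independent indicators, and its mean is continuous and monotone in $\theta$. Choose at most $S+2$ levels, including $0$, between which the mean changes by at most one, and apply Hoeffding's inequality at each. By monotonicity,
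\[
\sup_{\theta>0}|n_k(\theta)-\E n_k(\theta)|\le S\ell^{-5/4}+1\quad\text{for all }k,
\]
except with probability $2K(S+2)\exp(-2S\ell^{-5/2})$. This is at most $\frac12e^{-\sqrt S}$, because $S\ell^{-5/2}\ge S^{7/12}$. Since
$e_k(\theta)/\theta^2=\int_0^12y\,[n_k(y\theta)-n_k(\theta)]\,dy$, we obtain, for all $k$ and all $\theta>0$,
\begin{align}
n_k(\theta)+2\ell e_k(\theta)/\theta^2&\le m_k+o(M),\label{eq:load}\\
n_k(\theta/\ell)-n_k(\varsigma\theta)&=O(M\ell^{-1}\log\ell).\label{eq:band}
\end{align}
From now on we fix scalings with these properties. The vector ${\bf x}$ is then deterministic.

\subsection{Weighted Projections}
Fix a matrix ${\bf 0}\preceq{\bf C}\preceq(1-\kappa/2){\bf I}_U$ and put $\bOm=({\bf I}-{\bf C})^{-1}\otimes{\bf I}_M$. For an index set $\cJ$, let $\bPi_\cJ=\bOm^{1/2}{\bf P}\bOm^{1/2}$, where ${\bf P}$ projects orthogonally onto the complement of the range of $\bOm^{1/2}\bPhi_\cJ$. Then
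\[
{\bf 0}\preceq\bPi_\cJ\preceq(2/\kappa){\bf I},\qquad \bPi_\cJ\bPhi_\cJ={\bf 0},\qquad \bPi_\cJ\bOm^{-1}\bPi_\cJ=\bPi_\cJ .
\]
The residual of weighted least squares on $\cJ$ is $\bOm^{-1}\bPi_\cJ{\bf y}$. Define the symmetric $U\times U$ matrix ${\bf Q}_\cJ$ by
\[
{\bf e}^\T{\bf Q}_\cJ{\bf e}'=\frac1M\tr\big[({\bf e}^\T\otimes{\bf I})\bPi_\cJ({\bf e}'\otimes{\bf I})\big].
\]
Adding one index changes $\bPi_\cJ$ by a bounded matrix of rank at most one, so it changes ${\bf Q}_\cJ$ by $O(1/M)$.

\begin{lem}\label{Lem2}
Let $\cJ_0$ be deterministic with $\|{\bf C}-{\bf C}(\cJ_0)\|\le\delta$. Except with probability $O(M^2)e^{-\delta^2M}$, the columns of $\bPhi_{\cJ_0}$ are independent and $\|{\bf Q}_{\cJ_0}-{\bf I}\|=O(\delta)$.
\end{lem}
\begin{IEEEproof}
Order $\cJ_0$, which has $M\tr{\bf C}(\cJ_0)=O(M)$ elements. For an initial segment $\cJ$ and $i\in\cJ$, the vector ${\bf a}_i$ is independent of $\bPi_{\cJ\setminus i}$. Apply \eqref{eq:LM} with $s=\delta^2M$, together with polarization in a basis of $\R^U$. With the stated probability,
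\begin{align}\label{eq:quad}
({\bf e}\otimes{\bf a}_i)^\T\bPi_{\cJ\setminus i}({\bf e}'\otimes{\bf a}_i)={\bf e}^\T{\bf Q}_\cJ{\bf e}'+O(\delta)
\end{align}
for all such $\cJ,i$ and all unit vectors ${\bf e},{\bf e}'$.

We show by induction over the segments that ${\bf Q}_\cJ\succeq(1-O(\delta)){\bf I}$. For the empty set, ${\bf Q}_\emptyset=({\bf I}-{\bf C})^{-1}\succeq{\bf I}$. If the claim holds for the preceding segment, then ${\bf Q}_\cJ\succeq\frac12{\bf I}$. By \eqref{eq:quad}, $\bphi_i^\T\bPi_{\cJ\setminus i}\bphi_i\ge1/3$ for all $i\in\cJ$, so the columns are independent. Writing any vector as its least-squares residual plus its fit gives
\[
{\bf I}=\bOm^{-1}\bPi_\cJ+\sum_{i\in\cJ}\frac{\bphi_i\bphi_i^\T\bPi_{\cJ\setminus i}}{\bphi_i^\T\bPi_{\cJ\setminus i}\bphi_i}.
\]
Let ${\bf e}$ be a unit eigenvector of ${\bf Q}_\cJ$ with eigenvalue $q$, and put $c_0={\bf e}^\T{\bf C}{\bf e}\le1-\kappa/2$. Apply $\frac1M\tr[({\bf e}^\T\otimes{\bf I})(\cdot)({\bf e}\otimes{\bf I})]$ and use \eqref{eq:quad}:
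\begin{align}\label{eq:eig}
1=q(1-c_0)+\frac1M\sum_{i\in\cJ}({\bf e}^\T{\bf v}_{k(i)})^2\frac{q}{{\bf v}_{k(i)}^\T{\bf Q}_\cJ{\bf v}_{k(i)}}+O(\delta).
\end{align}
For the smallest eigenvalue, each fraction is at most one. Thus $1\le q(1-c_0)+c_0+O(\delta)$, and $q\ge1-O(\delta)$. This step used only ${\bf Q}_\cJ\succeq\frac12{\bf I}$, so the constant does not grow along the induction.

For $\cJ=\cJ_0$ and the largest eigenvalue, each fraction is at least one. Then \eqref{eq:eig} gives $1\ge q(1-c_0)+c_0-O(\delta)$, so $q\le1+O(\delta)$.
\end{IEEEproof}

\subsection{Uniform Estimates}
The sets chosen by the algorithm depend on $\bPhi$, so we need estimates that hold for all possible choices. A \emph{configuration} consists of:
\begin{itemize}
\item a set $\cV=\{i:|x_i|>y\}$ for some $y>0$;
\item disjoint sets $\cT,\cT'\subset\cV$, each of size at most $M\ell^{-3/4}$, with $\cJ_0=\cV\setminus(\cT\cup\cT')$;
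\item a matrix ${\bf C}=\frac1M\sum_kj_k{\bf v}_k{\bf v}_k^\T$, with integers $0\le j_k\le M$, such that ${\bf C}\preceq(1-\kappa/2){\bf I}$ and $\|{\bf C}-{\bf C}(\cJ_0)\|\le\delta$.
\end{itemize}
There are at most $KS+1$ sets $\cV$, each of size at most $KS$. The number of configurations is therefore at most $M^{O(1)}\exp(O(M\ell^{-3/4}\log\ell))=\exp(o(\delta^2M))$.

For a configuration, write $\bPi=\bPi_{\cJ_0}$ and let $\cT_k$ be the part of $\cT$ belonging to device $k$. Let $\tau^2$ be the least nonnegative number with
\begin{align}\label{eq:tau}
\frac1M\sum_k\|{\bf x}_{\cT_k}\|^2{\bf v}_k{\bf v}_k^\T\preceq\tau^2({\bf I}-{\bf C}).
\end{align}
We claim that, except with probability $\frac12e^{-\sqrt S}$, every configuration satisfies the conclusion of Lemma~\ref{Lem2} and
\begin{align}
&\|\bPhi_{\cT\cup\cT'}^\T\bPi\bPhi_{\cT\cup\cT'}-{\bf I}\|=O(\delta),\label{eq:E1}\\
&\|\bPhi_{\cT\cup\cT'\cup\cB}^\T\bPi\bPhi_{\cT\cup\cT'\cup\cB}-{\bf I}\|=o(1)\quad\text{for all }\cB\subset\cV^c,\ |\cB|\le2f,\label{eq:E2}\\
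&\|\bPhi_\cB^\T\bPi\bPhi_\cT{\bf x}_\cT\|^2\le(2+o(1))f\ell\tau^2\quad\text{for all }\cB\subset\cV^c,\ |\cB|\le f,\label{eq:E3}\\
&\|\bPhi_{\cV^c}{\bf x}_{\cV^c}\|\le2\|{\bf x}_{\cV^c}\|,\qquad \|{\bf z}\|^2\le4UM\sigma^2 .\label{eq:E4}
\end{align}

Fix a configuration and condition on a matrix $\bPhi_{\cJ_0}$ for which Lemma~\ref{Lem2} holds. The number of index sets of size at most $f$ is at most
\begin{align}\label{eq:count}
(eKN/f)^f\le\exp\big(f\ell+O(f\log\ell)\big).
\end{align}

Let ${\bf b}$ be a unit vector supported outside $\cJ_0$, with device parts ${\bf b}_k$. The Gaussian vector $\bPi^{1/2}\bPhi{\bf b}$ has a covariance of norm $O(1/M)$ and trace $\sum_k\|{\bf b}_k\|^2{\bf v}_k^\T{\bf Q}_{\cJ_0}{\bf v}_k=1+O(\delta)$. By \eqref{eq:LM}, for $s\le M$ its squared norm is $1+O(\delta+\sqrt{s/M})$, except with probability $2e^{-s}$. The unit sphere of $\R^d$ has a $\frac14$-net of at most $9^d$ points, and the norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on that net. Here $d=o(\delta^2M)$. The choice $s=\delta^2M$ gives \eqref{eq:E1}. The choice $s=3f\ell$, with a union bound over at most $\exp((2+o(1))f\ell)$ sets $\cB$, gives \eqref{eq:E2}.

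By \eqref{eq:tau}, $\bPhi_\cT{\bf x}_\cT$ has covariance at most $\tau^2\bOm^{-1}$. Hence ${\bf r}=\bPi\bPhi_\cT{\bf x}_\cT$ has covariance at most $\tau^2\bPi$. Lemma~\ref{Lem2} and \eqref{eq:LM} with $s=\delta^2M$ give
\[
\|({\bf v}_k^\T\otimes{\bf I}){\bf r}\|^2\le(1+O(\delta))M\tau^2\quad\text{for all }k.
\]
Given $\bPhi_\cV$, the variables $\bphi_i^\T{\bf r}$, $i\notin\cV$, are then independent centered Gaussians of variance at most $(1+O(\delta))\tau^2$. Apply \eqref{eq:LM} with $s=f\ell+\delta^2M=(1+o(1))f\ell$, and take a union bound using \eqref{eq:count}. Since $f\log\ell=o(\delta^2M)$, this proves \eqref{eq:E3}. Finally, \eqref{eq:E4} follows from \eqref{eq:LM} with $s=M/4$ and $\|{\bf W}\|\le1$.

The failure probability for one configuration is at most $\exp(-(1-o(1))\delta^2M)$. A union bound over configurations proves the claim, because $\delta^2M\ge\kappa S^{8/9}$. We assume these estimates in the next subsection.

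\subsection{One Iteration}
Call a pair $(\cJ,\theta)$ \emph{good} if
\begin{align}\label{eq:good}
\big|\{i\in\cJ:|x_i|\le\theta/\ell\}\big|\le f,\qquad \sum_{i\notin\cJ,\ |x_i|>\varsigma\theta}x_i^2\le f\theta^2 .
\end{align}
The initial pair is good, since $\cJ=\emptyset$ and $\theta\ge\max_i|x_i|$. Let $(\cJ,\theta)$ be good with $\theta\ge\ell\sigma$. We show that Step~4 does not stop the algorithm and that, for every set $\cE$ with $|\cE|\le f$,
\begin{align}\label{eq:step}
\|(\tilde{\bf x}-{\bf x})_\cE\|\le
\begin{cases}(\varsigma^{-2}+o(1))\,\theta\sqrt f&\text{in general},\\ o(1)\,\theta\sqrt f&\text{if }\cE\subset\cV,\end{cases}
\end{align}
where $\cV=\{i:|x_i|>\theta/\ell\}$.

Put
\[
\cF=\cJ\setminus\cV,\qquad \cT=\cV\setminus\cJ,\qquad \cT'=\cE\cap\cV\cap\cJ,\qquad {\bf C}={\bf C}(\cJ).
\]
By \eqref{eq:good} and \eqref{eq:band}, $|\cF|\le f$ and $|\cT|=O(M\ell^{-1}\log\ell)$. Let $j_k$ be the number of indices of device $k$ in $\cJ$. The same two bounds give $j_k\le n_k(\varsigma\theta)+o(M)$ and $\|{\bf x}_{\cT_k}\|^2\le e_k(\varsigma\theta)+f\theta^2$. Since $f\ell=o(M)$, \eqref{eq:load} at level $\varsigma\theta$ yields
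\[
j_k+\frac{2\ell}{\varsigma^2\theta^2}\|{\bf x}_{\cT_k}\|^2\le m_k+o(M).
\]
In particular, $\|{\bf x}_\cT\|^2=O(M\theta^2/\ell)$. Multiplying by ${\bf v}_k{\bf v}_k^\T/M$, summing, and using \eqref{eq:frame}, we get
\[
{\bf C}+\frac{2\ell}{\varsigma^2\theta^2M}\sum_k\|{\bf x}_{\cT_k}\|^2{\bf v}_k{\bf v}_k^\T\preceq(1-\kappa+o(1)){\bf I}.
\]
Thus ${\bf C}\preceq(1-\kappa/2){\bf I}$. The set $\cJ$ is the disjoint union of $\cJ_0$ and $\cG=\cT'\cup\cF$, so $\|{\bf C}-{\bf C}(\cJ_0)\|\le2f/M\le\delta$. We therefore have a configuration. Since $b{\bf I}-{\bf C}\preceq b({\bf I}-{\bf C})$ for $b\le1$, and $1-\kappa=\varsigma^{-6}$, it satisfies
\begin{align}\label{eq:taubound}
2\ell\tau^2\le(\varsigma^{-4}+o(1))\theta^2 .
\end{align}

Let ${\bf x}^\circ$ equal ${\bf x}$ on $\cV$ and zero elsewhere, and write ${\bf y}=\bPhi{\bf x}^\circ+{\bf z}'$. By \eqref{eq:E4} and $\sigma\le\theta/\ell$,
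\[
\|{\bf z}'\|=O(\theta\sqrt M/\ell)=o(\theta\sqrt f).
\]
Let $\cI=\cE\cup\cF$, which contains $\cG$. By \eqref{eq:E2}, ${\bm\Gamma}=\bPhi_\cI^\T\bPi\bPhi_\cI$ satisfies $\|{\bm\Gamma}-{\bf I}\|=o(1)$. Together with Lemma~\ref{Lem2}, this shows that $\bPhi_\cJ$ has independent columns. For $i\in\cI$ define
\[
d_i=\bphi_i^\T\bPi(\bPhi_\cT{\bf x}_\cT+{\bf z}')-x_i\,1\{i\in\cT\}.
\]
Eliminating the coefficients on $\cJ_0$ shows that $\hat{\bf x}_\cG$ minimizes $\|\bPi^{1/2}({\bf y}-\bPhi_\cG{\bf b})\|$ and that $\bOm({\bf y}-\bPhi\hat{\bf x})=\bPi({\bf y}-\bPhi_\cG\hat{\bf x}_\cG)$. The normal equations give $\tilde{\bf x}_\cJ=\hat{\bf x}_\cJ$. With $\cE'=\cE\setminus\cJ$, it follows that
\[
(\tilde{\bf x}-{\bf x}^\circ)_\cG={\bm\Gamma}_{\cG\cG}^{-1}{\bf d}_\cG,\qquad
(\tilde{\bf x}-{\bf x}^\circ)_{\cE'}={\bf d}_{\cE'}-{\bm\Gamma}_{\cE'\cG}{\bm\Gamma}_{\cG\cG}^{-1}{\bf d}_\cG .
\]
Since $\cE\subset\cG\cup\cE'$, we have $\|(\tilde{\bf x}-{\bf x}^\circ)_\cE\|\le\|{\bf d}_\cE\|+o(1)\|{\bf d}\|$.

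The set $\cI\cap\cV$ lies in $\cT\cup\cT'$. Hence \eqref{eq:E1} gives
\[
\|{\bf d}_{\cI\cap\cV}\|\le O(\delta)\|{\bf x}_\cT\|+O(\|{\bf z}'\|)=o(\theta\sqrt f),
\]
because $\delta^2/\ell=\ell^{-5/3}=o(\ell^{-3/2})$. By \eqref{eq:E3} and \eqref{eq:taubound}, each of $\|{\bf d}_{\cE\setminus\cV}\|$ and $\|{\bf d}_\cF\|$ is at most $(\varsigma^{-2}+o(1))\theta\sqrt f$. Also $\|({\bf x}-{\bf x}^\circ)_\cE\|\le\theta\sqrt f/\ell$. This proves \eqref{eq:step}.

Now let $\theta'=\theta/\varsigma$ and $\cJ'=\{i:|\tilde x_i|>\theta'\}$. An index $i\in\cJ'$ with $|x_i|\le\theta'/\ell$ has error at least $(1-1/\ell)\varsigma^{-1}\theta$. By the first case of \eqref{eq:step}, there are fewer than $f$ such indices. An index $i\notin\cJ'$ with $|x_i|>\varsigma\theta'=\theta$ lies in $\cV$ and has error at least $(1-1/\varsigma)|x_i|$. By the second case, there are fewer than $f$ such indices, and their total energy is $o(f\theta^2)$. Thus $(\cJ',\theta')$ is good.

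\subsection{The Final Error}
By induction, \eqref{eq:step} holds in the last iteration, which starts with $\theta=\ell\sigma$, and the final pair is good. The vector ${\bf x}^{\rm out}-{\bf x}$ is then supported on at most $KS+f$ indices, and $|x_i^{\rm out}-x_i|\le|\tilde x_i-x_i|+\theta$. Splitting these indices into sets of size at most $f$ and applying \eqref{eq:step} gives
\[
\|{\bf x}^{\rm out}-{\bf x}\|^2=O(M\ell^2\sigma^2).
\]
We have $\|{\bf D}_k^+\|\le(1-\alpha)^{-\ell}$, and the projection in Step~9 cannot increase the distance to $\bar{\bf g}_k$. Therefore, except with probability $e^{-\sqrt S}$,
\[
\|\hat{\bf g}_k-\bar{\bf g}_k\|^2\le c\,\ell^2\sigma^2\nu_k(1-\alpha)^{-2\ell}r_k^2 .
\]
The left side never exceeds $4r_k^2$, so $\E\|\hat{\bf g}_k-\bar{\bf g}_k\|^2\le\epsilon r_k^2$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:res}
\E\Big\|\sum_k\rho_k(\hat{\bf g}_k-\bar{\bf g}_k)\Big\|^2\le K\epsilon\sum_k\rho_k^2r_k^2,
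\end{align}
which gives \eqref{eq:full}. The erased part satisfies
\begin{align}\label{eq:erase}
\E\Big\|\sum_k\rho_k({\bf g}_k-\bar{\bf g}_k)\Big\|^2=\sum_{k,j}\rho_k\rho_j\big(1-\max\{u_k,u_j\}\big)\E[{\bf g}_k^\T{\bf g}_j].
\end{align}
For uncorrelated gradients this is at most $\sum_k\rho_k^2r_k^2(1-u_k)$. The triangle inequality in mean square now gives \eqref{eq:partial}.

\section{Proof of Theorem~\ref{Thm2}}\label{Apdx:Thm2}
Throughout, $\ell=\log(N/S)$.

\subsection{Achievability}
For $\gamma=0$ the zero estimate suffices. Let $\gamma>0$. Every point of $\mathcal P$ is a limit of points ${\bf u}\in\mathcal P$ with positive entries that satisfy the rank inequalities strictly for nonempty $\cA$. Fix such a point. Choose $\alpha<1-e^{-\gamma}$ and a small $\kappa$ so that $p_k=u_k/((1-2\kappa)\alpha\mu)$ satisfies \eqref{eq:rank} and $\kappa<\mu<1/\kappa$.

The hypotheses of Theorem~\ref{Thm1} then hold eventually, and the $\nu_k$ are fixed. Since $\log\frac1{1-\alpha}<\gamma$, the factor $\sigma^2(1-\alpha)^{-2\ell}$ decays exponentially in $\ell$. Hence $\epsilon\to0$, and \eqref{eq:partial} gives the upper bound in \eqref{eq:main}.

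If $\mu(1-e^{-\gamma})\ge a({\bf H})$, we may take ${\bf u}$ arbitrarily close to $(1,\ldots,1)$. Then \eqref{eq:res} and \eqref{eq:erase} make the error arbitrarily small for all admissible gradients. Otherwise the limit in \eqref{eq:main} is positive. The last assertion of the theorem therefore follows once the converse is proved.

\subsection{A Distribution of Gradients}
Fix any linear scheme. All information quantities and posterior probabilities below are conditional on its randomness. The error terms do not depend on the scheme.

Assign to the devices disjoint sets of $N'=\lfloor N/K\rfloor$ coordinates, and put
\[
\vartheta=\ell^{-1/4},\qquad S'=(1-\vartheta)S,\qquad \varepsilon=S'/N',\qquad \lambda=\log(1/\varepsilon)=\ell+O(1).
\]
For each assigned coordinate $i$, let $\xi_i=b_i(1+\vartheta n_i)$. The $b_i$ are Bernoulli$(\varepsilon)$, the $n_i$ are $\mathcal N(0,1)$, and all are independent. Device $k$ has entries $r_k\xi_i/\sqrt S$ on its coordinates and zeros elsewhere.

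For each device, $\sum_ib_i$ and $\sum_i\xi_i^2$ have mean at most $(1-\vartheta/2)S$ and variance $O(S)$. By Chebyshev's inequality, the gradients are admissible with probability $1-o(1)$. Their supports are disjoint, so conditioning on admissibility gives a law allowed in ${\sf MSE}^\star$.

We may assume $\|\hat{\bf g}_{\rm avg}\|\le\sum_k\rho_kr_k$, since projection onto this ball cannot increase the error for admissible gradients. As $\E\|{\bf g}_{\rm avg}\|^4=O(1)$, the inadmissible event contributes $o(1)$ to the risk. It thus suffices to bound the Bayes risk under the unconditioned law.

Let $\pi_i=\mathbb P(b_i=1\mid{\bf Y})$ and define
\[
u_k=\frac1{S'}\sum_{i\text{ of device }k}\E\pi_i^2\in[0,1].
\]
The minimum MSE for the $b_i$ of device $k$ is $S'(1-u_k)$, and $\sum_i\E(\xi_i-b_i)^2=\vartheta^2S'$ over the same indices. By the triangle inequality and disjointness of the supports,
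\begin{align}\label{eq:risk}
\E\|{\bf g}_{\rm avg}-\hat{\bf g}_{\rm avg}\|^2\ge\sum_k\rho_k^2r_k^2(1-u_k)-o(1).
\end{align}

We next relate $u_k$ to information. For $\pi\in[0,1]$,
\[
\pi\log(\pi/\varepsilon)\ge\lambda\pi^2-\pi-\varepsilon .
\]
For $\pi\ge\varepsilon$, this holds because the concave function $(1-\pi)\lambda+\log\pi$ is at least $-1$ at both endpoints. For $\pi<\varepsilon$, use $\pi\log(\pi/\varepsilon)\ge-\varepsilon/e$ and $\lambda\pi^2\le\varepsilon/e$. The binary divergence of $\pi$ from $\varepsilon$ is at least $\pi\log(\pi/\varepsilon)+\varepsilon-\pi$, and $\E\pi_i=\varepsilon$. Therefore
\begin{align}\label{eq:info}
I(b_i;{\bf Y})\ge\lambda\,\E\pi_i^2-2\varepsilon .
\end{align}

\subsection{A Differential Inequality}
Fix a nonempty set $\cA$ of devices and reveal the gradients of all others. After subtracting them and dividing by $\sigma$, the observation \eqref{eq:Y} becomes the case $s=1$ of
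\[
{\bf y}_s=\sqrt s\sum_i\bpsi_i\xi_i+{\bf z}_0,\qquad {\bf z}_0\sim\mathcal N({\bf 0},{\bf I}).
\]
Here $i$ runs over the coordinates of the devices in $\cA$. For a coordinate of device $k$, $\bpsi_i=\frac{r_k}{\sigma\sqrt S}{\bf h}_k\otimes{\bf L}_k{\bf e}_i$, where ${\bf e}_i$ is a standard basis vector. All $\bpsi_i$ lie in a subspace of dimension $m=M\rank({\bf H}_\cA)$.

Let ${\bf G}=s\vartheta^2\sum_ib_i\bpsi_i\bpsi_i^\T$ and define
\[
I_1(s)=I({\bm\xi};{\bf y}_s),\qquad I_0(s)=I({\bm\xi};{\bf y}_s\mid{\bf b})=\tfrac12\E\log\det({\bf I}+{\bf G}),
\]
and $J(s)=I({\bf b};{\bf y}_s)=I_1(s)-I_0(s)$. Independence of the coordinates and \eqref{eq:info} give
\begin{align}\label{eq:Jlow}
J(1)\ge\sum_iI(b_i;{\bf Y})\ge\lambda S'\sum_{k\in\cA}u_k-2KS' .
\end{align}

For an input of finite variance, the derivative $I_1'(s)$ is half the minimum MSE of estimating $\sum_i\bpsi_i\xi_i$ from ${\bf y}_s$ \cite{GSV}. Projecting ${\bf y}_s/\sqrt s$ onto the signal subspace is one such estimate, so
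\begin{align}\label{eq:I1}
2sI_1'(s)\le m .
\end{align}
Let ${\bf G}_{-i}$ be ${\bf G}$ without its $i$-th term, and put $q_i=s\bpsi_i^\T({\bf I}+{\bf G}_{-i})^{-1}\bpsi_i$. This variable is independent of $b_i$. The Sherman--Morrison formula gives
\begin{align}\label{eq:I0}
2sI_0'(s)=\E\tr\big[{\bf G}({\bf I}+{\bf G})^{-1}\big]=\varepsilon\sum_i\E\frac{\vartheta^2q_i}{1+\vartheta^2q_i}.
\end{align}

Since the $b_i$ are independent, the chain rule gives $J(s)\le\sum_iI(b_i;{\bf y}_s\mid{\bf b}_{-i})$. Given the other indicators ${\bf b}_{-i}$, the interference plus noise is Gaussian with known mean and covariance ${\bf I}+{\bf G}_{-i}$. Thus $\xi_i$ is seen through a scalar Gaussian channel with SNR parameter $q_i$. The information about $b_i$ is at most $\frac12q_i{\rm Var}(\xi_i)\le\varepsilon q_i$. It is also at most the entropy of $b_i$, which is at most $\varepsilon(\lambda+1)$.

Put $\Lambda=\lambda+1+\vartheta^{-2}=(1+o(1))\ell$. For all $q\ge0$,
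\[
\min\{q,\lambda+1\}\le\Lambda\frac{\vartheta^2q}{1+\vartheta^2q}.
\]
This is direct for $q\le\lambda+1$, and follows by monotonicity for larger $q$. With \eqref{eq:I0} we obtain $J(s)\le2\Lambda sI_0'(s)$. Combining this with \eqref{eq:I1} yields
\begin{align}\label{eq:ode}
2sJ'(s)\le m-J(s)/\Lambda .
\end{align}
Equivalently, $s^{1/(2\Lambda)}(m\Lambda-J(s))$ is nondecreasing.

The power constraint applied to $r_k{\bf e}_i$ gives $\E\|\bpsi_i\|^2\le M\|{\bf h}_k\|^2/(\sigma^2S)$. Let $\varrho=\max\{1,\sum_k\|{\bf h}_k\|^2/\sigma^2\}$. Since $N'{\rm Var}(\xi_i)\le S$, the total variance of $\sum_i\bpsi_i\xi_i$, averaged over the scheme, is at most $M\varrho$. Hence $J(1/\varrho)\le I_1(1/\varrho)\le M/2\le m/2$. Integrating \eqref{eq:ode} from $1/\varrho$ to $1$ gives
\[
J(1)\le m\Lambda\big(1-\varrho^{-1/(2\Lambda)}\big)+m/2 .
\]
We have $(\log\varrho)/(2\Lambda)\to\gamma$. Comparison with \eqref{eq:Jlow} now shows that
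\[
\sum_{k\in\cA}u_k\le\mu(1-e^{-\gamma})\rank({\bf H}_\cA)+o(1)\quad\text{for every }\cA .
\]
Along any sequence of schemes, every limit point of ${\bf u}$ therefore lies in $\mathcal P$. With \eqref{eq:risk}, this proves the lower bound in \eqref{eq:main}.

\subsection{Verification of Remark 2}
The argument is of the type used for IID matrices in \cite{ReevesGastpar}. Let $K=U=1$, $\mu>1$, $\gamma<\infty$, and ${\bf L}_1=\sqrt M{\bf A}_1/r_1$. The capacity bound gives $I_1(1)\le\frac M2\log(1+\varrho)=M\gamma\ell+o(S\ell)$.

With probability $1-o(1)$, there are $(1-o(1))S$ active columns, and the corresponding submatrix of ${\bf A}_1$ has smallest singular value at least $(1-\mu^{-1/2})/2$ \cite[Theorem~II.13]{DS}. Hence $I_0(1)\ge S\gamma\ell-o(S\ell)$. By \eqref{eq:Jlow}, $u_1\le(\mu-1)\gamma+o(1)$. By \eqref{eq:risk}, the error cannot vanish unless $\gamma\ge1/(\mu-1)$.

\section{Proof of Theorem~\ref{Thm3}}\label{Apdx:Thm3}
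Condition on the past and write $\nabla=\nabla F({\bf w}_t)$. All devices retain the same coordinates. Thus $\hat{\bf g}_{\rm avg}^{(t)}=\bar{\bf g}+{\bf e}$, where $\bar{\bf g}$ keeps each coordinate of ${\bf g}_{\rm avg}^{(t)}$ with probability $u$.

Assumption~2 gives $\E\bar{\bf g}=u\nabla$ and $\E\|\bar{\bf g}\|^2\le u(1+\psi)\|\nabla\|^2$. Assumption~3 and \eqref{eq:res} give $\E\|{\bf e}\|^2\le u^2\|\nabla\|^2/4$. Therefore
\[
\nabla^\T\E\hat{\bf g}_{\rm avg}^{(t)}\ge\frac u2\|\nabla\|^2,\qquad \E\|\hat{\bf g}_{\rm avg}^{(t)}\|^2\le\frac52u(1+\psi)\|\nabla\|^2 .
\]
By smoothness and the choice of $\eta$,
\[
\E F({\bf w}_{t+1})-F({\bf w}_t)\le-\Big(\frac{\eta u}2-\frac54\beta\eta^2u(1+\psi)\Big)\|\nabla\|^2=-\frac{\eta u}4\|\nabla\|^2 .
\]
Taking full expectations, summing over $t$, and using $F\ge F^\star$ proves the theorem.

\end{document}
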